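# Long-Range Graph Waves Without Loss of Amplitude: Impossible on Trees, Possible with Two Coupled Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Oscillatory graph neural networks rest on the idea that a wave can cover any distance without fading. Energy conservation does not imply this, because a pulse can spread out. We prove that scalar edge weights never prevent the spreading on a tree of bounded degree: whatever the weights, only $o(T)$ nodes of any path see a fixed amplitude within time $T$. On the line, every absolutely continuous state of every bounded Jacobi matrix tends to zero in the supremum norm. Both statements fail as soon as nodes have two coupled channels. We construct a quasi-periodic medium whose node-to-node sensitivity is bounded below independently of the distance, at a time proportional to the distance. Scalar weights arbitrarily close to one do the same on a chain of triangles. Finally, on every connected graph of bounded degree, constant width gives sensitivity $1-\varepsilon$ between all pairs of nodes in the optimal order of time, with a propagator of norm at most $1+\varepsilon$.

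## 1 Introduction

Message passing moves information one edge at a time, and the influence of a node on a distant one is usually tiny [5, 6]. This influence is commonly measured by the sensitivity $\partial h_u(t)/\partial h_v(0)$.

Oscillatory architectures [2, 3] address the problem by replacing diffusion with a wave equation. STORM, introduced by Gravina et al. [1], applies this idea to temporal graphs and learns the edge weights, so that the graph becomes a heterogeneous medium. Its motivation is that a wave keeps its speed and amplitude however far it goes. The available guarantees are weaker. The analysis in [1] shows that the sensitivity matrix as a whole does not decay in time. For matrix-valued weights, Van Looy et al. [4] show that a nonzero response between two fixed nodes of a finite graph does not tend to zero in time. Neither result bounds the response at distance $r$ from below.

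The obstacle is dispersion. On the unweighted line, different frequencies travel at different speeds, and the peak sensitivity at distance $r$ has order $r^{-1/3}$. Weights can be tuned to refocus a pulse at one chosen node [14], but a long-range model needs one medium that serves all distances. Whether such a medium exists is also a question in spectral theory. There, decay is known for special classes of weights [7–10], while the example with non-decaying travelling peaks in [12] has infinite degree.

In this work, we answer the question in both directions. **(i)** We prove that scalar waves disperse on every tree of bounded degree, with no structural assumption on the weights. On the line, we show that absolutely continuous spectrum always implies dispersion. **(ii)** We show that two coupled channels, or scalar weights on a suitable graph with cycles, give distance-independent sensitivity. The threshold on the line is therefore exactly two channels. **(iii)** We obtain nearly perfect sensitivity between all pairs of nodes on every connected graph of bounded degree. Related work is discussed in Appendix A.

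## 2 Wave Media

### 2.1 Preliminaries

A *medium of width $d$* on a graph with node set $\mathcal V$ is a bounded, real symmetric, positive semidefinite operator $L$ on $\ell^2(\mathcal V;\mathbb R^d)$ whose block $L_{uv}$ vanishes unless $u,v$ are equal or adjacent. Examples are sheaf Laplacians [4] and the operator $\widehat L\otimes W$ of STORM, where $\widehat L$ is a weighted graph Laplacian and $W\succeq0$ is symmetric.

As in [1, Section 3.1], we study the conservative dynamics $\ddot h=-Lh$. Put $\Omega=\sqrt L$. For zero initial velocity, the sensitivity is
$$J_{uv}(t)=\frac{\partial h_u(t)}{\partial h_v(0)}=\cos(t\Omega)_{uv}.$$
We write $\psi_t=e^{-it\Omega}\psi$ for complex $\psi$. In width one, $J_{uv}(t)=\operatorname{Re}\psi_t(u)$ with $\psi=\delta_v$.

The response to an impulsive force is the time integral of $J$. It can stay of order one even when $J$ is small, but then it barely distinguishes inputs at neighbouring times. Thus $J$ is also the relevant quantity for retrieving an input at a given distance and lag.

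### 2.2 A Medium with Prescribed Dispersion

Our positive results use a chain of cells indexed by $n\in\mathbb Z$. Cell $n$ has two *line coordinates* $p_n,p_n'$ and two resonators $x_n^+,x_n^-$. Assigning $(p_n,x_n^+)$ to node $2n$ and $(p_n',x_n^-)$ to node $2n+1$ gives width two on $\mathbb Z$.

**Proposition 2.1** (Exact dispersion)**.** *Let $E$ be real-analytic near $0$, with $E(0)=0$ and $0<E'(0)<1$. Define $k(\xi)$ by $-2\cos k=E(\xi)$ and $k(0)=\pi/2$. There is a real symmetric matrix $A$ with the following properties.*

1. *Its absolute row sums are at most $3$. Different cells are joined only by the links $A(p_n',p_{n+1})=-1$.*
2. *For complex $\xi$ in a disc around $0$, the equation $Au=E(\xi)u$ has a solution $u_\xi$ equal to $e^{in\xi}\beta_n(\xi)$ on cell $n$. The functions $\beta_n$ are analytic and bounded uniformly in $n$.*
3. *We have $u_\xi(p_0)=1$ and $u_\xi(p_{n+1})=e^{ik}u_\xi(p_n')$. For real $\xi$, $|u_\xi|=1$ on line coordinates.*

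The proof is in Appendix B.1. Each cell transmits without reflection and only shifts the phase. We choose a distribution of cells whose average phase shift is exactly $\xi$ plus a constant. We then order the cells by an irrational rotation, which keeps the accumulated error bounded.

## 3 Theoretical Analysis

### 3.1 Dispersion on Trees

Our first result is uniform over media, so the weights may depend on the graph, the source and the time horizon.

**Theorem 3.1** (Trees disperse)**.** *For all $\Delta$ and $\delta>0$ there is $T_0$ with the following property. Let $L$ be a medium of width one with $\|L\|\le1$ on a tree of maximum degree at most $\Delta$. Let $\|\psi\|\le1$ and $T\ge T_0$. Then every path in the tree contains at most $\delta T$ nodes $u$ with*
$$\max_{0\le t\le T}|\psi_t(u)|\ge\delta .$$

The proof is in Appendix B.2. The conclusion also holds for $\|J_{uv}(t)\|$ in STORM with any number of channels, when $\|\widehat L\|\le1$ and $0\preceq W\preceq I$. Indeed, diagonalizing $W$ leaves slowed-down copies of one scalar wave.

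### 3.2 Dispersion on the Line

For a fixed medium on the line, the absolutely continuous part of a signal flattens with no exceptional nodes or times.

**Theorem 3.2** (Absolute continuity implies dispersion)**.** *Let $L$ be a medium of width one on $\mathbb N$ or $\mathbb Z$, and let $\psi$ lie in its absolutely continuous subspace. Then*
$$\lim_{t\to\infty}\|e^{-it\sqrt L}\psi\|_\infty=0 .$$
*Likewise, $\|e^{-itH}\psi\|_\infty\to0$ for every bounded real symmetric tridiagonal matrix $H$ and every $\psi$ in its absolutely continuous subspace.*

The proof is in Appendix B.3. The second statement covers all one-dimensional discrete Schrödinger operators with bounded potential.

### 3.3 Distance-Independent Sensitivity

The *chain of triangles* has node set $\mathbb Z\times\{1,2,3\}$, with distinct nodes $(i,a)$ and $(j,b)$ adjacent when $|i-j|\le1$.

**Theorem 3.3** (No loss of amplitude)**.** *(a) There are a medium of width two on $\mathbb Z$ and constants $c,\tau_0,R,r_0>0$ such that all nodes $u,v$ at distance $r\ge r_0$ satisfy*
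$$\max_{|t-\tau_0r|\le R}\|J_{uv}(t)\|\ge c .$$
*This medium has an absolutely continuous state with $\|\psi_t\|_\infty\not\to0$.*

*(b) For every $\varepsilon>0$, the chain of triangles has scalar edge weights in $[1-\varepsilon,1+\varepsilon]$ whose graph Laplacian satisfies a bound of the same form for all $u,v\in\mathbb Z\times\{1\}$.*

The proof is in Appendix B.4. By (a), neither of the preceding theorems extends to width two. By (b), STORM's own scalar weights suffice on a suitable graph with cycles.

### 3.4 All Pairs on Every Graph

STORM also learns an initial velocity $\dot h_v(0)=W_Vh_v(0)$. The sensitivity then becomes $J(t)=\cos(t\Omega)+\Omega^{-1}\sin(t\Omega)W_V$, with $W_V$ acting at each node.

**Theorem 3.4** (All-pairs transfer)**.** *For every $\varepsilon>0$ there is $C$ such that every connected graph with $n\ge2$ nodes and maximum degree $\Delta$ has a medium $6I\preceq L\preceq12I$ of width at most $C\Delta$, and a matrix $W_V$, with*
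$$\sup_t\|J(t)\|\le1+\varepsilon,\qquad \max_{0\le t\le Cn}\|J_{uv}(t)\|\ge1-\varepsilon\quad\text{for all }u,v .$$
*Conversely, suppose a medium of width $d$ has $\|J(t)\|,\|\dot J(t)\|\le B$ for all $t$. If one source reaches sensitivity $1/2$ at every node by time $T$, then $n\le4d(1+2B^2T)$.*

The proof is in Appendix B.5. The norm bound shows that the sensitivity does not come from amplification. The converse shows that linear time is optimal at constant width.

## 4 Conclusions

Learned scalar weights cannot stop a graph wave from dispersing along a tree. Two coupled channels can, and so can scalar weights on a suitable graph with cycles. Constant width then gives nearly perfect sensitivity between all pairs on every connected graph of bounded degree. The optimal rate in Theorem 3.1 remains open, as does the question of whether training finds such media.

## References

[1] A. Gravina, A. Trenta, T. Hoang, A. Ceni, G. Neumann, D. Bacciu. Long-range spatio-temporal graph propagation through oscillations. *NeurIPS*, 2026.

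[2] T. K. Rusch, B. Chamberlain, J. Rowbottom, S. Mishra, M. Bronstein. Graph-coupled oscillator networks. *ICML*, 2022.

[3] A. Trenta, A. Gravina, D. Bacciu. SONAR: Long-range graph propagation through information waves. *NeurIPS*, 2025.

[4] J.-W. Van Looy et al. Oscillatory neural dynamics over sheaves. arXiv:2610.10018, 2026.

[5] U. Alon, E. Yahav. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.

[6] F. Di Giovanni et al. On over-squashing in message passing neural networks: the impact of width, depth, and topology. *ICML*, 2023.

[7] A. Stefanov, P. Kevrekidis. Asymptotic behaviour of small solutions for the discrete nonlinear Schrödinger and Klein–Gordon equations. *Nonlinearity* 18, 2005.

[8] D. Damanik, J. Fillman, G. Young. Optimal dispersion for discrete periodic Schrödinger operators. Preprint, 2025.

[9] D. Bambusi, Z. Zhao. Dispersive estimate for quasi-periodic Schrödinger operators on 1-d lattices. *Adv. Math.* 366, 2020.

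[10] A. Black, D. Damanik, J. Fillman, G. Young. Dispersive estimates for limit-periodic Schrödinger operators. arXiv:2611.31497, 2026.

[11] D. Damanik, T. Malinovitch, G. Young. What is ballistic transport? arXiv:2403.19618, 2024.

[12] J. Kerner, O. Post, M. Sabri, M. Täufer. The curious spectra and dynamics of non-locally finite crystals. arXiv:2411.14965, 2024.

[13] B. Eichinger, M. Lukić, B. Simanek. An approach to universality using Weyl m-functions. arXiv:2108.01629, 2021.

[14] M. Christandl, N. Datta, A. Ekert, A. Landahl. Perfect state transfer in quantum spin networks. *Phys. Rev. Lett.* 92, 2004.

[15] O. Zobel. Distortion correction in electrical circuits with constant resistance recurrent networks. *Bell Syst. Tech. J.* 7, 1928.

[16] S. Darlington. The potential analogue method of network synthesis. *Bell Syst. Tech. J.* 30, 1951.

[17] J. Abel, J. Smith. Robust design of very high-order allpass dispersion filters. *DAFx*, 2006.

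[18] H. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[19] J. Garnett, D. Marshall. *Harmonic Measure*. Cambridge University Press, 2005.

[20] M. Reed, B. Simon. *Methods of Modern Mathematical Physics III*. Academic Press, 1979.

[21] Pointwise ballistic transport for one-dimensional Jacobi operators. arXiv:2612.48159.

## A Related Work

**Dispersion.** Supremum-norm decay is known for free [7], periodic [8], small quasi-periodic [9] and certain limit-periodic [10] operators. Those results give rates. Theorem 3.2 gives none, but needs no structure in the coefficients. Ballistic lower bounds such as [21] show that mass moves away from the source, not that it flattens. Kerner et al. [12] separate the two notions on a periodic graph of infinite degree, answering a question of [11] in that setting. Theorem 3.3 produces non-decaying travelling peaks with bounded degree.

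**Engineered media.** Perfect state transfer [14] tunes a finite chain for one distance. Reflectionless all-pass cells go back to Zobel [15], and shaping a delay by placing poles along a contour is classical [16, 17]. Proposition 2.1 borrows both ideas. Its quasi-periodic ordering makes one infinite medium accurate between all pairs of positions.

**Tools.** The proof of Theorem 3.1 uses the minimum-phase property of ladder networks [18] and the sawtooth argument behind Privalov's uniqueness theorem [19]. The proof of Theorem 3.2 rests on the universality theorem of [13].

## B Proofs of the Theoretical Statements

We use the two-constants theorem [19] in the following form. Uniformly bounded analytic functions on a domain tend to zero pointwise if their boundary values tend to zero uniformly on sets whose harmonic measure is bounded below. Constants $C$ may change from line to line.

### B.1 Proof of Proposition 2.1

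**Step 1: A reflectionless cell.** For $0\le s\le1$ and $|b|\le1+s$, put
$$g_\pm=\sqrt{(1-s)(1+s\pm b)/2},\qquad \mu_\pm=-b\pm(1-s).$$
On the coordinates $(p,p',x^+,x^-)$, let the block of $-A$ be
$$\begin{pmatrix}0&s&g_+&-g_-\\ s&0&g_+&g_-\\ g_+&g_+&\mu_+&0\\ -g_-&g_-&0&\mu_-\end{pmatrix}.$$
Let $z=e^{ik}$, $q=1+bz+sz^2$ and $q^*=z^2+bz+s$. Give the cell the values
$$\big(q,\ zq^*,\ g_+z(z+1),\ g_-z(z-1)\big),\tag{1}$$
and give its left and right neighbours the values $q/z$ and $z^2q^*$. The four equations $-Au=(z+1/z)u$ on the cell follow from the identities
$$sq^*+g_+^2(z+1)-g_-^2(z-1)=q,$$
$$sq+g_+^2z(z+1)+g_-^2z(z-1)=q^*,$$
$$(z^2-\mu_\pm z+1)(z\pm1)=zq^*\pm q,$$
which are checked by expansion. For any sequence of cells, multiples of (1) therefore join to a solution with $u(p_0)=1$ and $u(p_{n+1})=z^2(q_n^*/q_n)\,u(p_n)$.

**Step 2: The average phase.** Fix a small $\rho>0$ and put $R=(\rho+\rho^{-1})/2$. For $\vartheta\in[0,\pi]$, choose
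$$s=\frac{R-\sin\vartheta}{R+\sin\vartheta},\qquad b=\frac{2\cos\vartheta}{R+\sin\vartheta}.$$
As $\rho\to0$, we have $g_\pm,\mu_\pm\to0$ uniformly in $\vartheta$, which gives property 1. Write $k=\pi/2+2\arctan\eta$. Then
$$\frac{R+\sin\vartheta}{2}\cdot\frac{q^*}{z}=R\cos k+\cos\vartheta+i\sin\vartheta\sin k=\frac{e^{i\vartheta}(1-\eta e^{-i\vartheta}/\rho)(1-\rho\eta e^{-i\vartheta})}{1+\eta^2}.$$
The formula for $q$ is the same with $e^{i\vartheta}$ and $e^{-i\vartheta}$ exchanged on the right. So for complex $|\eta|\le\rho/2$, $q$ is bounded away from zero, and
$$\frac{q^*}{q}=e^{2i\vartheta+i\chi(\vartheta,\eta)},\qquad \chi(\vartheta,\eta)=2\sum_{m\ge1}(\rho^{-m}+\rho^m)\frac{\sin m\vartheta}{m}\,\eta^m .$$
The phase gained across the cell is $\pi+2\vartheta+4\arctan\eta+\chi(\vartheta,\eta)$.

The relation $E(\xi)=-2\cos k=4\eta/(1+\eta^2)$ defines $\xi(\eta)$. Expand
$$\Psi(\eta)=\xi(\eta)-4\arctan\eta=\sum_{m\ge1}c_m\eta^m,\qquad c_1=\frac4{E'(0)}-4>0,$$
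and set
$$\nu(\vartheta)=\frac1\pi\sum_{m\ge1}\frac{m\,c_m\sin m\vartheta}{\rho^{-m}+\rho^m}.$$
Since $|\sin m\vartheta|\le m\sin\vartheta$, we have $\nu(\vartheta)=\pi^{-1}c_1\rho\sin\vartheta\,(1+O(\rho))$. For small $\rho$, $\nu$ is thus positive on $(0,\pi)$ with total mass $M<1$. Orthogonality of the sines gives $\int_0^\pi\chi\,\nu\,d\vartheta=\Psi(\eta)$.

**Step 3: The order of the cells.** Define $\vartheta(x)$ by $\int_0^{\vartheta(x)}\nu=x$ on $[0,M]$, and by $\vartheta(x)=\pi$ on $[M,1)$. Give cell $n$ the parameter $\vartheta(n\alpha\bmod1)$, where $\alpha=(\sqrt5-1)/2$.

The function $f(x)=\chi(\vartheta(x),\eta)$ is continuous on $\mathbb R/\mathbb Z$, vanishes on $[M,1]$, and has mean $\Psi(\eta)$. On $(0,M)$, let $D=\min(x,M-x)$. Then $\nu(\vartheta(x))\ge c\sqrt D$. Since $\vartheta'=1/\nu$ and $\vartheta''=-\nu'/\nu^3$, we get
$$|f'|\le CD^{-1/2},\qquad |f''|\le CD^{-3/2},$$
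uniformly in $|\eta|\le\rho/2$. Integrate the Fourier coefficient $\hat f(j)$ by parts once, and a second time on $\{D>1/|j|\}$. This gives $|\hat f(j)|\le C|j|^{-3/2}$. Hence, for every interval $I$ of integers,
$$\Big|\sum_{n\in I}\big(f(n\alpha)-\Psi(\eta)\big)\Big|\le C\sum_{j\ge1}\frac{j^{-3/2}}{\operatorname{dist}(j\alpha,\mathbb Z)}.$$
The points $j\alpha$ with $0\le j<2N$ are $c/N$-separated modulo one. The terms with $N\le j<2N$ therefore sum to $O(N^{-1/2}\log 2N)$, and the series converges.

It follows that $u(p_n)=\exp(i\kappa_n+in\xi+ir_n(\eta))$, where the $\kappa_n$ are real constants and the $r_n$ are analytic, uniformly bounded, and real for real $\eta$. Together with (1), this gives properties 2 and 3. $\square$

### B.2 Proof of Theorem 3.1

Throughout this subsection, $L$ has width one, $0\preceq L\preceq I$ and $\|\psi\|\le1$. Spectral measures refer to $\Omega$.

**Lemma B.1** (Light cone)**.** *For $u\ne v$, the $(u,v)$ entries of $e^{-it\Omega}$ and $e^{-itL}$ have modulus at most $C_0|t|/\operatorname{dist}(u,v)$, with $C_0$ absolute.*

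*Proof.* With $x=\sin^2(\theta/2)$, both $e^{-it\sqrt x}$ and $e^{-itx}$ are even, $2\pi$-periodic and $|t|$-Lipschitz in $\theta$. By Jackson's theorem, they are within $C_0|t|/r$ of polynomials in $x$ of degree less than $r$. For $r=\operatorname{dist}(u,v)$, such a polynomial in $L$ has zero $(u,v)$ entry. $\square$

**Lemma B.2** (Singular states)**.** *If the spectral measure of $\psi$ is singular, then $\sum_u\max_{0\le t\le T}|\psi_t(u)|^2=o(T)$.*

*Proof.* Given $\varepsilon$, take a compact null set carrying all but $\varepsilon^2$ of the measure. Take a smooth compactly supported $\chi$ equal to $1$ on this set, with $0\le\chi\le1$ and $\|\chi\|_2\le\varepsilon$. Truncating the Fourier representation of $\chi(\Omega)$ gives
$$\psi=\int_{-R}^R\kappa(s)\psi_s\,ds+\psi',\qquad \|\kappa\|_2\le\varepsilon,\quad\|\psi'\|\le2\varepsilon .$$
By Cauchy–Schwarz, the sum in the statement is at most $\varepsilon^2(T+2R)$ for the first term. For $\psi'$ it is at most $4\varepsilon^2(1+2T)$, because $\max_{[0,T]}|g|^2\le|g(0)|^2+\int_0^T(|g|^2+|\dot g|^2)$. $\square$

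The next lemma is the core of the argument.

**Lemma B.3** (Travelling pulses)**.** *Let $(v_n)_{n\in\mathbb Z}$ be a path in a tree, and let $X_j$ be integers with $X_j/j\to1/\tau\in(0,\infty)$. Let $e_R(t)$ be the squared norm of $\psi_t$ outside the ball of radius $R$ around $v_{X_{\lfloor t\rfloor}}$. If*
$$\lim_{R\to\infty}\limsup_{T\to\infty}\frac1T\int_0^Te_R(t)\,dt=0,\tag{2}$$
*then the spectral measure of $\psi$ is singular.*

*Proof.* Otherwise the density $f$ of its absolutely continuous part is bounded below by a positive constant on a compact set $S\subset(0,1]$ of positive measure. Write $z=E+iy$. By the spectral theorem, every bounded $M\succeq0$ satisfies
$$y\int_S\|(M-z^2)^{-1}g\|^2\,dE\le\pi(\min S)^{-2}\|g\|^2.\tag{3}$$
Let $P_n$ project onto the component of $v_n$ after the edge $v_{n-1}v_n$ is deleted. Let $L_n$ be the compression of $L$ to that component, and put $a_n=-L(v_{n-1},v_n)$. For a large integer $r$, define
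$$U(z)=(L-z^2)^{-1}(I-P_r)(\Omega+z)\psi .$$
The source term vanishes on the range of $P_r$, so
$$P_nU=a_n\,U(v_{n-1})\,(L_n-z^2)^{-1}\delta_{v_n}\qquad(n\ge r).\tag{4}$$

**Step 1: The mass beyond a node.** Fix an integer $l\ge1$ and $\kappa\in\{1,2\}$. Put $y=\kappa/r$ and let $r\to\infty$. Since $P_r\to0$ strongly, (3) shows that $\sqrt y\,(U-(\Omega-z)^{-1}\psi)\to0$ in $L^2(S;\ell^2)$. Moreover $(\Omega-z)^{-1}\psi=i\int_0^\infty e^{izt}\psi_t\,dt$, so Plancherel's theorem gives
$$y\int_{\mathbb R}\Big\|P_{lr}(\Omega-z)^{-1}\psi-i\int_{\tau lr}^\infty e^{izt}\psi_t\,dt\Big\|^2dE=2\pi y\int_0^\infty e^{-2yt}\|(P_{lr}-1_{t>\tau lr})\psi_t\|^2dt .$$
For fixed $\varepsilon,R$ and large $r$, the last squared norm is at most $e_R(t)$ whenever $|t-\tau lr|>\varepsilon r$. By (2), the right side tends to zero.

The integral over $t>\tau lr$ has norm $e^{-\kappa\tau l}\|(\Omega-z)^{-1}\psi\|$. The function $y\|(\Omega-z)^{-1}\psi\|^2$ has integral at most $\pi$ and tends to $\pi f(E)$ almost everywhere. Therefore
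$$e^{2\kappa\tau l}y\|P_{lr}U\|^2\to\pi f\ \text{ in measure on }S,\qquad \limsup_r\int_Se^{2\kappa\tau l}y\|P_{lr}U\|^2dE\le\pi.\tag{5}$$

**Step 2: The value at a node.** By (5) and averaging, for large $r$ there is $n_l\in[lr,(l+1)r)$ with
$$\sum_{\kappa=1,2}e^{2\kappa\tau l}\int_S|U(E+i\kappa/r)(v_{n_l})|^2\,dE\le7 .$$
In the other direction, (3) and (4) give
$$y\|P_{(l+1)r}U\|^2\le y\|P_{n_l+1}U\|^2\le|U(v_{n_l})|^2\,Q(E),\qquad\int_SQ\le C .$$
Markov's inequality and (5) now yield
$$\log|U(E+i\kappa/r)(v_{n_l})|=-\kappa\tau l+O_*(1).\tag{6}$$
Here $O_*(1)$ has the following meaning. For every $\eta>0$ there is a bound, independent of $l$, that holds for all large $r$ outside a subset of $S$ of measure $\eta$.

**Step 3: A positive harmonic function.** Fix an integer $s\ge3$, and put $x=v_{n_1}$ and $x'=v_{n_s}$. Let $G(z)=z(L-z^2)^{-1}$ and $m_n(z)=z(L_n-z^2)^{-1}(v_n,v_n)$. The column $G\delta_x$ also obeys (4) for $n>n_1$, so
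$$\frac{U(x')}{U(x)}=\prod_{n=n_1+1}^{n_s}\frac{a_nm_n(z)}{z}=\frac{G_{x'x}}{G_{xx}}.\tag{7}$$
These $a_n$ are nonzero, since $U(x')$ does not vanish identically by (6). Write $G_{x'x}=(m_+-m_-)/2$, where $m_\pm$ is the quadratic form of $G$ at $(\delta_x\pm\delta_{x'})/\sqrt2$.

Since $2z/(\omega^2-z^2)=(\omega-z)^{-1}+(-\omega-z)^{-1}$, each of $G_{xx},m_\pm,m_n$ is the Stieltjes transform $m$ of a probability measure on $[-1,1]$. Such an $m$ satisfies $\operatorname{Im}m>0$ and $|m'|\le\operatorname{Im}m/\operatorname{Im}z$ on the upper half-plane. The functions $\log|m+i|$ and $\log|i-1/m|$ are positive and harmonic, and are bounded on the segment $[i,2i]$ by an absolute constant. Poisson's inequality bounds their integrals over $S+iy$ uniformly for $y\le1$. Their sum dominates $|\log|m||$.

By (7), $G_{x'x}$ has no zeros in the upper half-plane. Hence
$$h=\log|m_++i|+\log|m_-+i|-\log|G_{x'x}|$$
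is harmonic there. It is nonnegative because $|m_\pm+i|\ge\max(1,|m_\pm|)$. The bounds above, with (6) and (7), give
$$|\nabla h(z)|\le\frac{2sr+3}{\operatorname{Im}z},\qquad h(E+i\kappa/r)=\kappa\tau(s-1)+O_*(1),$$
where the last term is uniform in $s$.

**Step 4: Rigidity.** Let $s\to\infty$, choosing $r=r_s$ large enough. Put $y_s=1/r_s$ and $\gamma_s=y_sh/s$. Then
$$\frac{\gamma_s(E+i\kappa y_s)}{\kappa y_s}\to\tau\qquad(\kappa=1,2)\tag{8}$$
in measure on $S$. After passing to a subsequence, Egorov's theorem makes this uniform on a compact set $S'\subset S$ of positive measure.

Write $\gamma_s=\operatorname{Im}\Phi_s$ with $\Phi_s$ analytic, so that $|\Phi_s'(z)|\le3/\operatorname{Im}z$. The Herglotz representation gives $c_s\ge0$ and a positive measure $\sigma_s$ with
$$\Phi_s'(z)=c_s+\int\frac{d\sigma_s(\lambda)}{(\lambda-z)^2},\qquad\frac{\gamma_s(z)}{\operatorname{Im}z}=c_s+\int\frac{d\sigma_s(\lambda)}{|\lambda-z|^2}.$$
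Take $z=E+iy_s$ with $E\in S'$. Subtracting the two cases of (8) shows that $\int y_s^2|\lambda-z|^{-4}d\sigma_s\to0$. By Cauchy–Schwarz,
$$\Big|\Phi_s'(z)-\frac{\gamma_s(z)}{y_s}\Big|\le\int\frac{2y_s\,d\sigma_s}{|\lambda-z|^3}\to0 .$$
So $\Phi_s'(E+iy_s)\to\tau$ uniformly on $S'$.

Let $\mathcal D=\{z:\operatorname{dist}(\operatorname{Re}z,S')<\operatorname{Im}z<1+6/\tau\}$. For $z\in\mathcal D$, let $E\in S'$ be nearest to $\operatorname{Re}z$. Then $|\lambda-E-iy_s|\le3|\lambda-z-iy_s|$ for all real $\lambda$. Hence
$$|\Phi_s'(z+iy_s)|\le9\gamma_s(E+iy_s)/y_s\le C .$$
The domain $\mathcal D$ is bounded by a rectifiable Jordan curve, so $S'$ has positive harmonic measure by the F. and M. Riesz theorem [19]. The two-constants theorem gives $\Phi_s'(z+iy_s)\to\tau$ throughout $\mathcal D$. At a point with $\operatorname{Im}z=6/\tau$, however, the modulus is at most $\tau/2$. This is a contradiction. $\square$

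*Proof of Theorem 3.1.* Suppose there are counterexamples with $T\to\infty$. We may assume $\Delta\ge3$. Embed each counterexample in the $\Delta$-regular tree, with its path inside a fixed line $(v_n)$, and extend $L$ and $\psi$ by zero. Fix an automorphism that translates this line by one step.

**Step 1: Following one pulse.** For each of the more than $\delta T$ nodes $u$, choose $t_u\in[0,T]$ with $|\psi_{t_u}(u)|\ge\delta$. Put $V=2C_0/\delta^2$, and define a partial order by
$$u\preceq u'\iff\operatorname{dist}(u,u')\le V(t_{u'}-t_u).$$
The unit vectors $e^{it_u\Omega}\delta_u$ have inner products of modulus at least $\delta$ with $\psi$. By Lemma B.1, the vectors of incomparable nodes have mutual inner products of modulus at most $\delta^2/2$. Bounding the norm of their Gram matrix shows that an antichain of size $m$ satisfies $m\delta^2\le1+m\delta^2/2$.

By Dilworth's theorem, some chain has at least $\delta^3T/2$ nodes. Each interval $[j,j+1)$ contains at most $V+1$ of its times. Call $j$ *marked* if the interval contains one, and let $v_{X_j}$ be a corresponding node. At least $cT$ indices are marked, with $c=c(\delta)>0$. Interpolate to an integer sequence with $|X_{j+1}-X_j|\le2V+1$, and translate so that $X_0=0$.

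**Step 2: A stationary limit.** Consider all configurations consisting of a medium $0\preceq L\preceq I$, a state $\|\psi\|\le1$, such a sequence $X$, and a set of marks, subject to two conditions:

- the $X_j$ with marked $j$ are distinct;
- $\max_{j\le t\le j+1}|\psi_t(v_{X_j})|\ge\delta$ for every marked $j$.

Use coordinatewise convergence. It implies strong convergence of $L$ and weak convergence of $\psi$, so each $\psi_t(u)$ converges locally uniformly in $t$. The space of configurations is therefore compact and metrizable. Advancing time by one and translating by $-X_1$ is a continuous self-map.

A limit of the empirical measures of our counterexamples over times $j\le T$ is invariant, and gives the event that $0$ is marked positive probability. So does one of its ergodic components. Apply Birkhoff's theorem to this event, to $X_1$, and to $\int_0^1e_R(t)\,dt$ for integer $R$. The mean of the last function tends to zero as $R\to\infty$, by dominated convergence.

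We obtain a configuration in which the marks have positive density, $X_j/j$ converges, and (2) holds. The limit of $X_j/j$ is nonzero because marked positions are distinct. Reversing the line if necessary, Lemma B.3 shows that $\psi$ is singular. But the marks give $\sum_u\max_{t\le T}|\psi_t(u)|^2\ge c'T$ for large $T$, with $c'>0$. This contradicts Lemma B.2. $\square$

### B.3 Proof of Theorem 3.2

We use the following theorem of Eichinger, Lukić and Simanek [13]. Let $\mu$ be a probability measure with compact infinite support, absolutely continuous density $w$, and orthonormal polynomials $p_n$. Put
$$K_n(x,y)=\sum_{j<n}p_j(x)p_j(y),\qquad\tau_n(\xi)=\pi w(\xi)K_n(\xi,\xi).$$
If the imaginary part of the Stieltjes transform of $\mu$ has nontangential limit $\pi w(\xi)\in(0,\infty)$ at $\xi$, then
$$\frac{K_n(\xi+z/\tau_n,\ \xi+z'/\tau_n)}{K_n(\xi,\xi)}\to\frac{\sin(z-z')}{z-z'}\tag{9}$$
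locally uniformly on $\mathbb C^2$. By Fatou's theorem, this applies to almost every $\xi$ with $w(\xi)>0$. Such a point is not an atom, so $\tau_n(\xi)\to\infty$.

**Step 1: Reduction.** Treat both statements together as $e^{-it\omega(L)}$, with $\omega(x)=\sqrt x$ or $\omega(x)=x$, normalized so that $0\preceq L\preceq I$.

Cutting one edge is a finite-rank perturbation that preserves this normalization. By the Kato–Rosenblum theorem and the invariance principle [20, Section XI.3], each absolutely continuous orbit is asymptotic in norm to one of the cut operator. Finite blocks have no absolutely continuous spectrum. We may therefore assume that $L$ is a half-line Jacobi matrix with nonzero off-diagonal entries. Up to signs, $L$ is then multiplication by $x$ on some $L^2(\mu)$, with $\delta_n=p_n$.

Consider compact sets $S\subset(0,1]$ with $\inf_Sw>0$. The states $1_S/w$ span a dense subspace of $L^2(w\,dx)$, so it suffices to treat one of them. Its amplitude at node $n$ is
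$$I=\int_Sp_n(x)e^{-it\omega(x)}dx,\qquad\text{where }\|p_n\|_{L^2(S)}\le C .$$
Suppose $|I|\ge\delta$ along a sequence of pairs $(n,t)$ with $t\to\infty$. The Riemann–Lebesgue lemma forces $n\to\infty$. Lemma B.1, applied to a finitely supported approximation of the state, forces $n\le Ct$. Put $\sigma(\xi)=\tau_n(\xi)/t$, so that $\int_S\sigma\le\pi n/t\le C$.

**Step 2: The local form of $p_n$.** By the Christoffel–Darboux formula, $D(x,y)=(x-y)K_n(x,y)$ is a constant multiple of $p_n(x)p_{n-1}(y)-p_{n-1}(x)p_n(y)$. Hence
$$p_n(x)D(y_1,y_0)=p_n(y_1)D(x,y_0)-p_n(y_0)D(x,y_1).$$
Take $y_0=\xi$ and $y_1=\xi+\pi/(2\tau_n)$. By (9), for almost every $\xi\in S$,
$$p_n(\xi+z/\tau_n)=\alpha_n(\xi)\big(\cos(z+\theta_n(\xi))+o(1)\big)\tag{10}$$
locally uniformly in $z\in\mathbb C$, with $\alpha_n>0$ and $\theta_n$ real. At a density point of $S$, (10) shows that $\alpha_n(\xi)^2$ is eventually at most three times the Hardy–Littlewood maximal function of $1_Sp_n^2$. By the weak maximal inequality, $\limsup|\{\xi\in S:\alpha_n>\Lambda\}|\le C/\Lambda^2$.

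**Step 3: Few frequencies arrive together.** We claim that
$$\lim_{\varepsilon\to0}\ \limsup\ \big|\{\xi\in S:|\sigma(\xi)-\omega'(\xi)|<\varepsilon\}\big|=0.\tag{11}$$
Otherwise there is $\eta>0$ such that, for every $m$, the set with $\varepsilon=1/m$ has measure at least $\eta$ at arbitrarily late terms of the sequence. At such a term, put
$$\Phi_m(z)=-\frac{p_n'(z+im/t)}{t\,p_n(z+im/t)}=\frac1t\sum_{j=1}^n\frac1{x_j-z-im/t},$$
where the $x_j$ are the zeros of $p_n$, which are real. By (10) and Egorov's theorem, we can choose the term so late that
$$|\Phi_m(\xi)-\sigma\tan(\theta_n+im\sigma)|\le1/m$$
on a subset of that set of measure at least $\eta/2$. On these subsets, $\Phi_m-i\omega'\to0$ uniformly as $m\to\infty$.

Both $\Phi_m$ and $i\omega'$ have positive imaginary part on the upper half-plane. The two-constants theorem, applied to $(\Phi_m+i)^{-1}-(i\omega'+i)^{-1}$, gives $\Phi_m\to i\omega'$ there. But $|\Phi_m(iY)|\le C/Y$, while $|\omega'(iY)|\ge1/(2\sqrt Y)$ for $Y\ge1$. Taking $Y$ large gives a contradiction and proves (11).

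**Step 4: Averaging.** Fix $\eta>0$. Choose $\Lambda$ and $\varepsilon$ so that the set $B\subset S$ where $\alpha_n>\Lambda$, $\sigma>\Lambda$ or $|\sigma-\omega'|<\varepsilon$ eventually has measure at most $\eta$. For $R>0$, let
$$F(\xi)=\frac1R\int_0^R\big(1_Sp_ne^{-it\omega}\big)(\xi+s/t)\,ds .$$
Then $I=\int F$ and $\|F\|_2\le C$, and $F$ is supported within $R/t$ of $S$.

We have $t\omega(\xi+s/t)=t\omega(\xi)+s\omega'(\xi)+o(1)$. For $\xi\in S\setminus B$, we also have
$$\Big|\int_0^R\cos(\sigma s+\theta_n)e^{-is\omega'(\xi)}ds\Big|\le\frac2\varepsilon .$$
So (10) gives $\limsup1_{S\setminus B}|F|\le2\Lambda/(\varepsilon R)$ at almost every density point of $S$. The $L^2$ bound makes the functions $F$ uniformly integrable, and hence
$$\limsup|I|\le\frac{2\Lambda}{\varepsilon R}+C\sqrt\eta .$$
Letting $R\to\infty$ and then $\eta\to0$ contradicts $|I|\ge\delta$. $\square$

### B.4 Proof of Theorem 3.3

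For $0<\gamma\le1$, put $\tau=12/\gamma$ and $\omega(\xi)=3+\xi/\tau$. Apply Proposition 2.1 to $E=(\omega^2-9)/\gamma$, which has $E'(0)=1/2$. This gives a medium
$$L=9I+\gamma A,\qquad Lu_\xi=\omega(\xi)^2u_\xi.\tag{12}$$

**Step 1: The spectral measure.** For small $\xi$ with $\operatorname{Im}\xi>0$, the solution $u_\xi$ decays to the right. The solution $\tilde u_\xi=\overline{u_{\bar\xi}}$ decays to the left, and equals $1/u_\xi$ on line coordinates.

Each line coordinate $y$ is an endpoint of one link between cells. Let $g$ equal $u_\xi/u_\xi(y)$ to the right of that link, and $\tilde u_\xi/\tilde u_\xi(y)$ to its left. Checking the two endpoints gives $(A-E(\xi))g=-2i\sin k\,\delta_y$. So for $x=y$, and for $x$ to the right of the link,
$$(A-E(\xi))^{-1}(x,y)=\frac{i\,u_\xi(x)}{2\sin k\;u_\xi(y)} .$$
This extends continuously to real $\xi$. Let $\varphi\ge0$ be a nonzero smooth function supported near $3$. Stone's formula and $dE=2\sin k\,dk$ give
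$$\big(\varphi(\Omega)e^{-it\Omega}\big)(x,y)=\frac1\pi\int\varphi(\omega)e^{-it\omega}\operatorname{Re}\frac{u_\xi(x)}{u_\xi(y)}\,k'(\xi)\,d\xi.\tag{13}$$
The case $x=y$ also shows that $\varphi(\Omega)\delta_y$ is absolutely continuous.

**Step 2: The lower bound.** Let $x$ be a line coordinate $m$ cells to the right of $y$. For real $\xi$ near $0$, we have $u_\xi(x)/u_\xi(y)=e^{im\xi}B(\xi)$ with $|B|=1$. Cauchy's estimate gives $|B'|\le C$, uniformly in $x,y$. Fix the support of $\varphi$ so small that $|B(\xi)-B(0)|\le1/2$ and $k'>0$ on it. At $t=\tau m$, (13) equals
$$\frac{e^{-3it}}{2\pi}\int\varphi(\omega)\,k'\,\big(B+e^{-2im\xi}\,\overline B\big)\,d\xi .$$
The first term has modulus at least $\frac1{4\pi}\int\varphi(\omega)k'\,d\xi$. The second is $O(1/m)$ by integration by parts. So (13) has modulus at least some $c_1>0$ for all large $m$. This proves the last claim of (a).

Choose a Schwartz function $\kappa$ with $\int\kappa(s)e^{-is\lambda}ds=2\varphi(\lambda)$ for all real $\lambda$. Since $\varphi$ vanishes on the negative axis,
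$$\varphi(\Omega)e^{-it\Omega}=\int\kappa(s)\cos((t+s)\Omega)\,ds .$$
Take $R_1$ with $\int_{|s|>R_1}|\kappa|\le c_1/2$. Then some $|s|\le R_1$ satisfies
$$|\cos((\tau m+s)\Omega)(x,y)|\ge\frac{c_1}{2\|\kappa\|_1}.$$
Every node holds a line coordinate, and the node distance differs from $2m$ by at most one. This proves (a), with $\tau_0=\tau/2$.

**Step 3: Scalar weights.** On the chain of triangles, the unweighted Laplacian acts as $9I$ on functions that sum to zero on each triangle. On functions constant on triangles, it acts as three times the Laplacian of $\mathbb Z$.

Identify the first space with $\ell^2(\mathbb Z;\mathbb R^2)$, sending the line coordinate to $(2,-1,-1)/\sqrt6$ and the resonator to $(0,1,-1)/\sqrt2$. Add $\gamma A$ on this space. The added matrix is symmetric, has zero row sums, is supported on the edges and the diagonal, and has entries of modulus at most $3\gamma$. For small $\gamma$, the sum is therefore a graph Laplacian with positive weights in $[1-\varepsilon,1+\varepsilon]$.

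The sensitivity between nodes $(i,1)$ and $(j,1)$ at distance $r$ is $2/3$ of the entry bounded in Step 2, plus $1/3$ of the Bessel function of order $2r$ evaluated at $2\sqrt3\,t$. The latter is $O(r^{-1/3})$ uniformly in $t$. This proves (b). $\square$

### B.5 Proof of Theorem 3.4

**Step 1: A travelling packet.** Assume $\varepsilon\le1$, and take the medium (12) with $\gamma=\varepsilon/2$. Constants below depend only on $\varepsilon$. For a smooth bump $\varphi\ge0$ supported near $0$, put
$$w(t)=\int\varphi(\xi)e^{-it\omega(\xi)}u_\xi\,d\xi .$$
Two integrations by parts bound $w(t)$ on cell $m$ by $C(1+|m-t/\tau|)^{-2}$. Expanding the square root in powers of $\gamma A$ shows that $\dot w=-i\Omega w$. So $\|w(t)\|$ is constant. It is nonzero because $u_\xi(p_0)=1$, and we normalize it to one. Since $\|\Omega-3I\|\le\gamma$, we have $\|\dot w+3iw\|\le\gamma$.

**Step 2: Laying the chain along the graph.** Let $v_0,\dots,v_N$ be a walk that goes twice around a spanning tree, so $N=4(n-1)$. It visits each node at most $2\Delta+1$ times. Every ordered pair of nodes occurs as $(v_j,v_l)$ with $j\le l$.

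For a large integer $K$, let block $j$ consist of the cells in $[(2j-1)K,(2j+1)K)$, and store it at $v_j$. Let $P$ project onto blocks $0,\dots,N$, and let $L'$ be the compression of $L$. Pad the nodes to equal width with uncoupled coordinates on which $L'=9$. Double the width to represent complex values, and let $W_V$ be multiplication by $-3i$.

Consecutive blocks sit at adjacent nodes, so $L'$ is a medium on the graph. Its width is at most $16K(2\Delta+1)$, and its spectrum lies in $[9-3\gamma,9+3\gamma]$. With $\Omega'=\sqrt{L'}$, the sensitivity
$$J(t)=\cos(t\Omega')-3i\,\Omega'^{-1}\sin(t\Omega')$$
is within $\gamma$ of the unitary $e^{-it\Omega'}$. This gives the norm bound.

**Step 3: Transfer.** Put $t_j=2Kj\tau$. The vector $y=Pw$ solves $\ddot y+L'y=-PL(I-P)w$. The right side involves only the two cells next to the ends of the chain. By the decay of $w$, its norm has integral at most $C/K$ over $[0,t_N]$. Duhamel's formula gives
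$$\|y(t_l)-J(t_l-t_j)\,y(t_j)\|\le\gamma+C/K .$$
Each $w(t_j)$ is within $C/K$ of its restriction to block $j$. Therefore
$$\|J_{v_lv_j}(t_l-t_j)\|\ge1-\gamma-C/K\ge1-\varepsilon$$
for $K$ large in terms of $\varepsilon$. Moreover $t_l-t_j\le8K\tau n$.

**Step 4: The converse.** For a source $v$, let $J_{\cdot v}$ be the corresponding block column. In the Frobenius norm,
$$\frac n4\le\sum_u\max_{0\le t\le T}\|J_{uv}(t)\|_F^2\le d+2\int_0^T\|J_{\cdot v}\|_F\|\dot J_{\cdot v}\|_F\,dt\le d(1+2B^2T).\qquad\square$$

## C Limitations

The results concern linear, conservative, continuous-time dynamics with fixed symmetric weights. They do not cover state-dependent weights, nonlinear forcing or finite step sizes. Theorems 3.1 and 3.2 give no rates, and Theorem 3.1 counts nodes along one path rather than in the whole tree. The constructed media vary with position, so a network with shared parameters would need positional features to produce them.
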